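\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\nlr}{\nleftrightarrow}

\begin{document}
\title{Who Stays Uninformed?\\ Fact-Finding on Arbitrary Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voters search for a fact, and discoveries spread along undirected links that work independently. The first unit of effort is costly, so a voter stops searching when her risk of not hearing the fact falls to a threshold $\rho>0$. On every network and in every equilibrium, I determine each voter's probability of staying uninformed, up to a power and an arbitrarily small change in $\rho$. It follows that every sequence of networks has a critical value of $\rho$ above which a large connected bloc stays uninformed with non-vanishing probability. I locate this transition when uniformly random links are added to an arbitrary large network. For facts that are easy to find, such links weakly raise the expected share of informed voters up to the transition. Beyond it they weakly lower this share, provided that the number of voters with no other links diverges.
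\end{abstract}

\section{Introduction}

Few people check a political claim for themselves. Most rely on somebody else to do it. \citet{ginzburg} models this behaviour, and finds that connectivity helps voters learn easy facts, hinders them in learning hard ones, and that polarisation reduces learning. His voters all face the same distribution of connections, and his results concern average probabilities of learning. Actual networks have centres and peripheries, and elections depend on whether many voters are uninformed at the same time. Who stays uninformed in a given network, and when does a large part of the electorate do so together?

This paper answers these questions for arbitrary undirected networks whose links work independently. I keep Ginzburg's voters and his search technology, and assume that the first unit of effort is costly. There is then a threshold $\rho>0$ such that a voter may search only if her probability of not hearing the fact from others exceeds $\rho$.

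The first result describes every voter in every equilibrium. Suppose the fact is handed to some voters, independently and with probabilities of our choosing, so that nobody's risk of missing it exceeds $\rho$. Among all such arrangements, take the worst one for a given voter. Her equilibrium probability of being uninformed equals her probability of being uninformed in that arrangement, up to a power and an arbitrarily small change in $\rho$. The power does not depend on the network or on its size. In this sense, equilibrium search produces the worst adequate outcome for all voters simultaneously. It follows that each sequence of networks has a critical threshold. Below it, no equilibrium leaves a large connected bloc uninformed. Above it, every equilibrium does so with non-vanishing probability.

The second result locates this transition in a model of social media, in which links between random pairs of voters are added to an arbitrary network of personal links. Below a critical level of connectivity, the share of informed voters obeys a law of large numbers. Above it, the share is a lottery: the fact reaches either a fixed fraction of the electorate or almost nobody. The critical level is reached when the least connected voters stop searching. More connectivity can thus turn an election that is almost surely correct into one that fails with positive probability, however large the electorate.

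The third result concerns easy facts. Below the critical level, random links weakly raise the expected share of informed voters, whatever the personal network. Above it they weakly lower this share, provided that the number of voters without personal links diverges. The electorate is then best informed just before it becomes liable to fail collectively.

The paper builds on the literature on public goods in networks \citep{bk,gg}. When only direct neighbours benefit from a voter's effort, no bound like the first result holds, as Section \ref{sec:assumptions} shows. Closest to the second and third results are \citet{bm}, who study experimentation over time in large random networks. They find that density reduces aggregate information and that welfare is single-peaked in density. The game here is static, the personal network is unrestricted, and the share of informed voters is itself single-peaked. \citet{sadler} studies strategic adoption when diffusion can either die out or reach a giant component.

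A second literature asks whether elections aggregate information when it is costly \citep{persico,martinelli} or when votes are correlated \citep{ladha}. Here the correlation is endogenous, and I characterise when it survives in a large electorate.

Finally, the first result rests on a recent advance in percolation theory. An inequality conjectured by \citet{kn} was proved in \citet{leder} and \citet{openai}; see \citet{br} and \citet{gouere} for expositions. I use the formulation of \citet{jorritsma}, together with an inequality of \citet{bhk}.

\section{Model}

Preferences and search follow \citet{ginzburg}. There are $n$ voters and a state $\theta\in\{0,1\}$, which equals one with probability $p\in(0,1)$. Voter $i$ gets $\theta-\lambda_i$ from voting For and zero from voting Against. Types $\lambda_i\in[0,1]$ are private, independent and identically distributed. The value of learning the state is $v_i=\min\{p,\lambda_i\}-p\lambda_i$. Let $\bar v>0$ be the largest point in its support.

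A voter who exerts effort $x\ge0$ pays $c(x)$ and discovers the state with probability $\psi(x)$, independently of other voters and of the state. Both functions are continuously differentiable with positive derivatives, $\psi(0)=0$, and $\psi'/c'$ decreases strictly to zero. Define
\[
\rho:=\frac{c'(0)}{\bar v\,\psi'(0)}>0,\qquad h(x):=\frac{\psi'(x)}{c'(x)\,[1-\psi(x)]}.
\]
I assume that $\rho<1$, since otherwise nobody searches. A fact is \emph{easy} if $h$ is weakly decreasing. No restriction on $h$ is imposed unless it is stated.

A \emph{network} is a symmetric array $q_{ij}\in[0,1]$, which is common knowledge. The link between $i$ and $j$ works with probability $q_{ij}$, independently of everything else. Write $i\lr j$ if a path of working links joins the two voters, and let $D_i$ be the component of $i$. A voter is informed if someone in her component makes a discovery.

Voters first observe their types and choose effort simultaneously. Links and discoveries are then realised. Finally, informed voters vote For if and only if $\theta=1$, and uninformed voters vote For if and only if $\lambda_i\le p$. The solution concept is Bayesian Nash equilibrium.

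\paragraph{Discussion of modelling choices.}

Voters know their positions in the network, but not which links will carry the story. Since $q_{ij}$ can be zero or one, all deterministic networks are included. So are networks with hubs, communities, or any pattern of weak and strong ties.

I do not require the equilibrium to be interior. When $\rho>0$, well-connected voters may exert no effort, and the results turn on who these voters are.

\section{Analysis}

\subsection{Equilibrium}

Let $Q_i$ be the probability that no other voter in $D_i$ makes a discovery. Let $b_i$ be the probability that $i$ makes one, averaged over her types. She stays uninformed with probability $u_i=(1-b_i)Q_i$.

\begin{lem}\label{lem:eq}
There is a continuous, weakly increasing function $b:[0,1]\to[0,1)$, with $b(Q)>0$ if and only if $Q>\rho$, such that in equilibrium $b_i=b(Q_i)$ for all $i$. An equilibrium exists. If the fact is easy, then $Q[1-b(Q)]$ is weakly increasing in $Q$.
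\end{lem}

There can be many equilibria. The results below apply to all of them.

\subsection{Who stays uninformed}

A \emph{placement} is a vector $\nu\in[0,1]^n$. It gives the fact to each voter $i$ independently with probability $\nu_i$, after which the fact spreads as before. Let $u_i(\nu)$ be the probability that it does not reach $i$. Call the placement \emph{$r$-adequate} if $u_i(\nu)\le r$ for all $i$. For a voter $o$, define
\[
I_o(r):=\max\{u_o(\nu):\nu\text{ is $r$-adequate}\}.
\]
This number depends on the network, but not on preferences or technology.

\begin{prop}\label{prop:main}
Let $0<\delta<\min\{\rho,1-\rho\}$. There is a constant $K$, depending only on $\delta$, $c$, $\psi$ and the distribution of types, such that for every $n$, every network, every equilibrium and every voter $o$,
\[
I_o(\rho-\delta)^{K}\le u_o\le I_o(\rho+\delta)^{1/K}.
\]
\end{prop}

The upper bound holds because a few repetitions of equilibrium search form an adequate placement. The lower bound is the substantive part. It says that if some adequate placement misses $o$, then equilibrium search misses her too, even though the searchers may be entirely different people.

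Intuitively, a voter searches only if she is fairly likely to be the sole discoverer in her component. Under an adequate placement, that component must then sometimes contain a source. Each source can account for at most one sole discoverer at a time, so the searchers can be charged to the sources. The difficulty is to ensure that searchers who reach $o$ are charged to sources that reach $o$. The Kozma--Nitzan inequality makes this possible.

The same argument applies to groups. Consider a sequence of networks with $n\to\infty$. Say that a sequence of placements, or of equilibria, \emph{avoids mass ignorance} if for every $\varepsilon>0$ the probability that some component with at least $\varepsilon n$ voters is uninformed tends to zero. Let $\rho^*$ be the supremum of those $r\in(0,1)$ for which every sequence of $r$-adequate placements avoids mass ignorance, with $\rho^*=0$ if there are none. It depends only on the networks.

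\begin{prop}\label{prop:mass}
If $\rho<\rho^*$, every sequence of equilibria avoids mass ignorance. If $\rho>\rho^*$, none does.
\end{prop}

Thus, away from the critical value, the shape of $h$ has no bearing on whether mass ignorance occurs. What matters is the cost of starting to search, relative to the stakes of the most interested type.

\subsection{Effect of polarisation}

The value of information is highest for centrists, whose types are close to $p$. Polarisation that empties the centre lowers $\bar v$ and raises $\rho$.

\begin{cor}\label{cor:pol}
Suppose a change in the distribution of types raises the threshold from $\rho$ to $\hat\rho\in(\rho,1)$. There is a constant $K$, independent of $n$ and of the network, such that $\hat u_o\ge u_o^K$ for every voter $o$ and all equilibria before and after the change.
\end{cor}

Hence a voter who is almost sure to learn the fact in the polarised electorate was almost sure to learn it before. Polarisation that leaves $\bar v$ unchanged does not move $\rho$, and so cannot take the electorate across the threshold of Proposition \ref{prop:mass}.

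\subsection{Effect of connectivity}

Now take an arbitrary sequence of networks, and call their links \emph{personal}. In addition, let each pair of voters be joined by an independent \emph{random link} with probability $1-e^{-\kappa/n}$. A voter has about $\kappa$ random links, so $\kappa>0$ measures connectivity. Let $\pi$ be the realised share of informed voters.

The \emph{circle} $C_i$ of voter $i$ is her component under working personal links alone. For $t>0$, let
\[
w_i(t):=\E\, e^{-t|C_i|}.
\]
This is the probability that her circle is missed if each voter is reached from outside, independently, with probability $1-e^{-t}$. Let $w_{(k)}(t)$ be the $k$th largest of these numbers, and define
\[
G(t):=\lim_{n\to\infty}\frac1n\sum_i w_i(t),\qquad
W(t):=\lim_{k\to\infty}\lim_{n\to\infty}w_{(k)}(t).
\]
I assume that these limits exist, as they always do along a subsequence. The function $G$ describes the average voter, and $W$ describes the periphery.

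Let $g(\kappa)$ be the largest $a\in(0,1]$ with $1-G(\kappa a)\ge a$, or zero if there is none. This is the share of voters that a single discovery can reach. Finally, set
\[
t^*:=\inf\{t>0:W(t)<\rho\},\qquad m^*:=1-G(t^*),\qquad \kappa^*:=t^*/m^*,
\]
with $\kappa^*=0$ if $t^*=0$.

\begin{prop}\label{prop:threshold}
Take any sequence of equilibria.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa^*$, the expected number of discoveries diverges, mass ignorance is avoided, and $\pi-\E\pi\to0$ in probability. Moreover, $\liminf\E\pi\ge g(\kappa)$.
\item[(ii)] If $\kappa>\kappa^*$, the expected number of discoveries is bounded, mass ignorance is not avoided, and $\min\{\pi,|\pi-g(\kappa)|\}\to0$ in probability, where $g(\kappa)>0$. The probabilities of $\pi=0$ and of $\pi\ge g(\kappa)/2$ are both bounded away from zero.
\end{enumerate}
\end{prop}

Intuitively, peripheral voters keep searching as long as they are likely to be cut off from a fact that circulates widely. Each of them rarely reaches many others, but together they ensure that the fact circulates. Once they too expect to hear it, only the risk that it never spreads can induce anyone to search. That risk must therefore persist.

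For easy facts we can say more. Call a voter a \emph{loner} if all her personal links have probability zero. If the number of loners diverges, even while their share vanishes, then $W(t)=e^{-t}$ and $t^*=\log(1/\rho)$.

\begin{prop}\label{prop:hump}
Suppose the fact is easy, and take any sequences of equilibria.
\begin{enumerate}
\item[(i)] If $\kappa<\kappa'<\kappa^*$, the corresponding shares satisfy $\liminf(\E\pi'-\E\pi)\ge0$. Moreover, $\limsup\E\pi\le m^*$, and $g(\kappa)\to m^*$ as $\kappa\uparrow\kappa^*$.
\item[(ii)] Suppose the number of loners diverges. If $\kappa>\kappa^*$, then $\pi$ converges in distribution to a lottery that equals $g(\kappa)$ with probability
\[
\alpha(\kappa)=\frac{1-\rho}{1-e^{-\kappa g(\kappa)}},
\]
and zero otherwise. As $\kappa$ rises from $\kappa^*$ to infinity, $\alpha(\kappa)$ falls strictly from $1$ to $1-\rho$. The mean $\alpha(\kappa)g(\kappa)$ falls from $m^*$ to $1-\rho$, strictly unless $G(t)\equiv e^{-t}$, in which case it is constant.
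\end{enumerate}
\end{prop}

Above $\kappa^*$, the equilibrium holds each loner's risk of ignorance at about $\rho$. An additional link makes her more likely to hear a fact that spreads, so the fact must spread less often. Voters in larger circles gain less from the link, and lose more from the fall in discoveries.

\subsection{Effect on elections}

Suppose the majority decides. The decision is \emph{correct} if it is For when $\theta=1$ and Against when $\theta=0$.

\begin{cor}\label{cor:vote}
Suppose that $\Pr(\lambda_i\le p)>1/2$, $\kappa^*>0$ and $m^*>1/2$. There is $\kappa_0<\kappa^*$ such that, along any sequence of equilibria, the probability of a wrong decision tends to zero if $\kappa\in(\kappa_0,\kappa^*)$, and is bounded away from zero if $\kappa>\kappa^*$. If the fact is easy and the number of loners diverges, then for $\kappa>\kappa^*$ it tends to $(1-p)[1-\alpha(\kappa)]$, which is strictly increasing in $\kappa$.
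\end{cor}

\section{Discussion}

\subsection{Interpretation of Results}

Suppose the fact is easy, $\rho=0.2$, half of the voters are loners, and the others form one circle. Then $G(t)=e^{-t}/2$ and $\kappa^*\approx1.79$. Just below this level, about 90 per cent of voters learn the fact, with probability close to one. At $\kappa=3$, a fact that spreads reaches 97 per cent of them, but it fails to spread about 15 per cent of the time. An observer who studies only the stories that circulate would conclude that the electorate had become better informed. Its expected share of informed voters has in fact fallen to 82 per cent.

A very small periphery can matter as much. Suppose all voters form one circle, except for $\sqrt n$ loners. For $\kappa<\log(1/\rho)$, almost everyone learns the fact with probability close to one. If the loners join the circle, then $\kappa^*=0$, and with probability bounded away from zero nobody learns it.

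\subsection{Role of the Assumptions}\label{sec:assumptions}

Proposition \ref{prop:main} relies on facts being passed on. Suppose instead that they reach direct neighbours only, and take a large star with reliable links. There is an equilibrium in which all leaves search and the centre does not. The centre is then uninformed with exponentially small probability. Yet giving the fact to the centre alone, with probability $1-\rho+\delta$, is $(\rho-\delta)$-adequate and leaves her uninformed with probability $\rho-\delta$. No exponent $K$ works for all $n$.

Proposition \ref{prop:hump}(i) relies on new links being spread uniformly. The last example of the previous subsection shows that links targeted at the periphery can do harm. The results do not cover $\rho=0$ or the critical cases $\rho=\rho^*$ and $\kappa=\kappa^*$. I also do not determine when the exponent in Corollary \ref{cor:pol} can be set to one.

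\subsection{The Volunteer's Dilemma}

In the symmetric equilibrium of the volunteer's dilemma, the probability that nobody volunteers stays positive as the group grows \citep{diekmann}. In a large jury with independent information, individual errors average out. Proposition \ref{prop:threshold} shows that the same electorate behaves like a jury below $\kappa^*$, and like a single volunteer's dilemma above it.

\section*{Appendix}

Write $y_i=-\log(1-b_i)$, $y(S)=\sum_{i\in S}y_i$ and $Y=\sum_iy_i$. Then $u_i=\E\,e^{-y(D_i)}$, and nobody makes a discovery with probability $e^{-Y}$. In equilibrium,
\begin{equation}\label{eq:yb}
b_i\le y_i\le \frac{b_i}{1-b(1)}.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:eq}.}

A voter with value $v$ who faces $Q$ maximises $vQ\psi(x)-c(x)$. The maximiser $x(vQ)$ is unique. It is zero if $vQ\le\rho\bar v$, and otherwise it is positive and solves $vQ\psi'(x)=c'(x)$. It is continuous and weakly increasing in $vQ$. Hence $b(Q)=\E\,\psi[x(vQ)]$ has the stated properties. Each $Q_i$ is continuous in $(b_j)_j$, so Brouwer's theorem gives an equilibrium.

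For each $v$, the continuous function $Q(1-\psi[x(vQ)])$ equals $Q$ where effort is zero, and $1/(v\,h[x(vQ)])$ elsewhere. If $h$ is weakly decreasing, this function is weakly increasing in $Q$. So is its expectation. \qed

\subsection*{Two percolation inequalities}

The following known results hold on any finite graph whose links work independently.

\medskip\noindent\textbf{BHK} \citep{bhk}. Given that a vertex $o$ is not connected to a set $T$, any two increasing functions of $D_o$ have nonnegative covariance.

\medskip\noindent\textbf{KN} \citep[Proposition 1]{jorritsma}. Suppose link probabilities lie in $(0,1)$. Let $a,x_1,\dots,x_m$ be distinct vertices, and let $J_r$ be the event $x_r\nlr\{x_1,\dots,x_{r-1}\}$. There are numbers $\gamma_1,\dots,\gamma_m$ such that for every $r$ and every real-valued increasing function $\Phi$ of the component,
\[
\E\Big[\Phi(D_{x_r})\,\mathbf 1_{J_r}\Big(\mathbf 1\{a\lr x_r\}-\sum_j\gamma_j\mathbf 1\{x_j\lr x_r\}\Big)\Big]\ge0.
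\]

\begin{lem}\label{lem:kn}
Let $T$ and $X$ be disjoint sets of vertices, let $a\notin T\cup X$, and for a vertex $o$ let $f(i)=\Pr(i\lr o,\ o\nlr T)$. Then
\[
\sum_{x\in X}\Pr\big(a\lr x,\ x\nlr(T\cup X)\setminus\{x\}\big)\,f(x)\le f(a).
\]
\end{lem}

\begin{proof}
By continuity, we can take link probabilities in $(0,1)$. Apply KN to a list of $T$ followed by $X$. Taking $\Phi(D)=\mathbf 1\{o\in D\}$ and summing over $x_r\in X$ gives
\[
\sum_{x\in X}\gamma_xf(x)\le\Pr(a\lr o,\ a\lr X,\ a\nlr T)\le f(a).
\]
Next, fix $x\in X$ and let $S=(T\cup X)\setminus\{x\}$. Taking $x_r=x$ and $\Phi(D)=-\mathbf 1\{D\cap S=\emptyset\}$ gives $\gamma_x\Pr(x\nlr S)\ge\Pr(a\lr x,\ x\nlr S)$. Hence $\gamma_x\ge\Pr(a\lr x,\ x\nlr S)$, and the claim follows.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}.}

\emph{Lower bound.} Let $\nu$ be $(\rho-\delta)$-adequate, with $u_o(\nu)>0$. Attach to each voter $k$ a new vertex $a_k$, by a link that works with probability $\nu_k$. This does not affect connections between voters. Let $T_k=\{a_1,\dots,a_{k-1}\}$ and $A=T_{n+1}$, so that $u_i(\nu)=\Pr(i\nlr A)$.

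Let $E_{ik}$ be the event that $i\lr a_k$, that $i\nlr T_k$, and that no other voter in $D_i$ makes a discovery in the equilibrium. If $b_i>0$, then $Q_i>\rho$, and so
\begin{equation}\label{eq:margin}
\sum_k\Pr(E_{ik})\ge Q_i-u_i(\nu)\ge\delta.
\end{equation}

Apply Lemma \ref{lem:kn} with $T=T_k$, $a=a_k$, and $X$ equal to the set of discoverers. This set is independent of the links, and $E_{ik}$ is independent of whether $i\in X$. Averaging over $X$ and dividing by $\Pr(o\nlr T_k)$, we obtain
\[
\sum_ib_i\Pr(E_{ik})\Pr(i\lr o\mid o\nlr T_k)\le p_k:=\Pr(a_k\lr o\mid o\nlr T_k).
\]
Let $z_i=\Pr(i\lr o\mid o\nlr A)$. The event $o\nlr A$ is decreasing in $D_o$, so BHK gives $z_i\le\Pr(i\lr o\mid o\nlr T_k)$. Also, $\prod_k(1-p_k)=u_o(\nu)$. Summing over $k$ and using (\ref{eq:margin}),
\[
\delta\sum_ib_iz_i\le\sum_kp_k\le-\log u_o(\nu).
\]
With $L=1/(\delta[1-b(1)])$, inequality (\ref{eq:yb}) now gives
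\begin{equation}\label{eq:key}
\E\big[y(D_o)\mid o\nlr A\big]\le-L\log u_o(\nu).
\end{equation}
By Jensen's inequality,
\[
u_o\ge u_o(\nu)\,\E\big[e^{-y(D_o)}\mid o\nlr A\big]\ge u_o(\nu)^{1+L}.
\]

\emph{Upper bound.} Choose an integer $M\ge1$ with $[1-b(\rho+\delta)]^M\le\rho$, and let $\nu_i=1-(1-b_i)^M$. If $Q_i\le\rho+\delta$, then $u_i(\nu)\le u_i\le\rho+\delta$. Otherwise $b_i\ge b(\rho+\delta)$, and $u_i(\nu)\le1-\nu_i\le\rho$. So $\nu$ is $(\rho+\delta)$-adequate, and
\[
I_o(\rho+\delta)\ge u_o(\nu)=\E\,e^{-My(D_o)}\ge u_o^M.
\]
Take $K=\max\{1+L,M\}$. \qed

\subsection*{Proof of Proposition \ref{prop:mass}.}

Suppose a sequence does not avoid mass ignorance. Then for some $\varepsilon>0$, along a subsequence, an uninformed component with at least $\varepsilon n$ voters exists with probability at least $\varepsilon$. Let $B_o$ be the event that $D_o$ has at least $\varepsilon n$ voters. Averaging over voters, we find $o$ with
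\begin{equation}\label{eq:bloc}
\Pr(B_o,\ o\text{ is uninformed})\ge\varepsilon^2.
\end{equation}

If $\rho>\rho^*$, choose a small $\delta>0$ with $\rho-\delta>\rho^*$. Some sequence of $(\rho-\delta)$-adequate placements satisfies (\ref{eq:bloc}) along a subsequence. By (\ref{eq:key}), every equilibrium has $\E[y(D_o)\mathbf 1\{o\nlr A\}]\le L$. Jensen's inequality, conditional on $B_o\cap\{o\nlr A\}$, gives $\E[e^{-y(D_o)}\mathbf 1_{B_o}]\ge\varepsilon^2e^{-L/\varepsilon^2}$. So the equilibria do not avoid mass ignorance.

If $\rho<\rho^*$, choose a small $\delta>0$ with $\rho+\delta<\rho^*$. Suppose equilibria satisfy (\ref{eq:bloc}) along a subsequence. The $(\rho+\delta)$-adequate placements constructed above then have $\E[e^{-My(D_o)}\mathbf 1_{B_o}]\ge\varepsilon^{2M}$. This contradicts the definition of $\rho^*$. \qed

\subsection*{Proof of Corollary \ref{cor:pol}.}

Take $\delta$ small enough that $\rho+\delta\le\hat\rho-\delta$ and that Proposition \ref{prop:main} applies to both electorates, with a common constant $K$. Then $\hat u_o\ge I_o(\hat\rho-\delta)^K\ge I_o(\rho+\delta)^K\ge u_o^{K^2}$. \qed

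\subsection*{Diffusion through random links}

Sums over $C$ run over realised circles. I repeatedly use $se^{-ts}\le1/(et)$. In particular, the functions $w_i$ are uniformly Lipschitz on $[\varepsilon,\infty)$ for each $\varepsilon>0$. So $G$ and $W$ exist along a subsequence and are continuous. Also, $G\le W\le e^{-t}$ and $W(t+s)\le e^{-s}W(t)$. Hence $W>\rho$ on $(0,t^*)$ and $W<\rho$ on $(t^*,\infty)$.

For any profile $y$, not necessarily an equilibrium, define
\[
U_i(y,t)=\E\,e^{-y(C_i)-t|C_i|},\qquad r_n(t)=1-\frac1n\sum_iU_i(y,t).
\]
Let $m_n$ be the largest $a\in(0,1]$ with $r_n(\kappa a)\ge a$, or zero if there is none. For profiles $y\ge\tilde y$ with totals $Y$ and $\tilde Y$,
\begin{equation}\label{eq:local}
\sum_i\big[U_i(\tilde y,t)-U_i(y,t)\big]\le\E\sum_C[y(C)-\tilde y(C)]\,|C|e^{-t|C|}\le\frac{Y-\tilde Y}{et}.
\end{equation}
Since $(1+s)e^{-s}$ is decreasing and $|C_i|\ge1$,
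\begin{equation}\label{eq:slope}
\frac{d}{dt}\,\frac{r_n(t)}{t}\le-\frac{1-(1+t)e^{-t}}{t^2}<0.
\end{equation}

This bound is uniform in $n$, so $[1-G(t)]/t$ is strictly decreasing too. When $g=g(\kappa)>0$, the number $\kappa g$ is the unique solution of $[1-G(t)]/t=1/\kappa$. It is therefore continuous and strictly increasing in $\kappa$, and tends to infinity with $\kappa$. It follows that $\kappa g<t^*$ if $\kappa<\kappa^*$, and $\kappa g>t^*$ if $\kappa>\kappa^*$. (If $t^*=0$, then $G<\rho$, so $g\ge1-\rho$.) It also follows that $g(\kappa)\to m^*$ as $\kappa\to\kappa^*$, provided that $\kappa^*>0$.

I represent the random links by the threshold construction of \citet{sellke}. Give each voter an independent exponential threshold $\tau_i$ with mean one. Let $S_0$ be the union of the discoverers' circles. Obtain $S_{k+1}$ from $S_k$ by adding the circles of all voters with $\tau_i\le\kappa|S_k|/n$. Given the past, each voter outside $S_k$ crosses her threshold independently, with probability $1-\exp(-\kappa|S_k\setminus S_{k-1}|/n)$, where $S_{-1}=\emptyset$. This is her probability of having a random link to $S_k\setminus S_{k-1}$. So the final set has the law of the set of informed voters.

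Let $R(t)$ be the share of voters whose circle contains a discoverer or a threshold of at most $t$. Then $\E R(t)=r_n(t)$ and $\pi=R(\kappa\pi)$. A voter is informed exactly when her circle contains a discoverer or a threshold of at most $\kappa\pi$.

\begin{lem}\label{lem:diff}
For any sequence of profiles with uniformly bounded $y_i$:
\begin{enumerate}
\item[(a)] $\Pr(\pi\ge\varepsilon,\ |\pi-m_n|>\varepsilon)\to0$ for every $\varepsilon>0$.
\item[(b)] $\liminf m_n\ge g$, and $m_n\to g$ if $Y/n\to0$.
\item[(c)] If $\liminf Y/n>0$, or if $g>0$ and $Y\to\infty$, then $\liminf m_n>0$ and $\pi-m_n\to0$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix $t>0$. Let $N(t)$ count the circles that contain neither a discoverer nor a threshold of at most $t$. Join an extra vertex to all discoverers and all voters with $\tau_i\le t$. Then $N(t)+1$ is the number of components of a graph on $n+1$ vertices with independent edges. Deleting an edge changes this number, by one, only if the edge is a bridge, and there are at most $n$ bridges. The Efron--Stein inequality \citep[Theorem 3.1]{blm} bounds the variance by the expected sum of these squared changes. So $\operatorname{Var}N(t)\le n$.

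Conditional on circles and discoverers, $N(t)$ has mean $\tilde N(t)=\sum e^{-t|C|}$, where the sum runs over circles without a discoverer. Thus $\operatorname{Var}\tilde N(t)\le n$. Since $0\le\tilde N''(t)\le n/(et)$, difference quotients approximate $\tilde N'(t)/n$ uniformly in $n$. Hence $\tilde N'(t)/n$ differs from its mean by a term that vanishes in probability. Under the same conditioning, $R(t)$ has mean $1+\tilde N'(t)/n$ and variance at most $n^{-2}\sum_C|C|^2e^{-t|C|}\le1/(net)$. Therefore $R(t)-r_n(t)\to0$ in probability.

The convergence is uniform on $[\kappa\varepsilon,\kappa]$, because $R$ is monotone and the $r_n$ are uniformly Lipschitz there. On the event $\pi\ge\varepsilon$, the ratio $r_n(\kappa\pi)/\pi$ is thus close to one with high probability. The claim follows from (\ref{eq:slope}).

(b) We have $\liminf r_n\ge1-G$. If $Y/n\to0$, then $r_n\to1-G$ by (\ref{eq:local}). Both claims follow because $r_n(t)/t$ and $[1-G(t)]/t$ are strictly decreasing.

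(c) By (a), it suffices to find $\varepsilon>0$ with $\Pr(\pi<\varepsilon)\to0$. The number of discoverers has mean of order $Y$ and variance at most its mean. This settles the case $\liminf Y/n>0$.

In the other case, choose $\varepsilon\in(0,g)$ and $\eta>0$ with $1-G(\kappa\varepsilon)\ge(1+4\eta)\varepsilon$. Choose an integer $\ell$ with $e^{-\kappa\varepsilon\ell}<\eta\varepsilon$. Split every circle larger than $\ell$ into blocks with between $\ell$ and $2\ell$ voters, and treat each other circle as one block. Let $Z(a)\le R(\kappa a)$ be the share of voters whose block contains a threshold of at most $\kappa a$.

Condition on the circles. The mean of $Z(\varepsilon)$ is at least $1-n^{-1}\sum_ie^{-\kappa\varepsilon|C_i|}-e^{-\kappa\varepsilon\ell}$. By the argument in (a), applied to $y=0$, this exceeds $(1+3\eta)\varepsilon$ with probability tending to one. When it does, concavity implies that the mean of $Z(a)$ is at least $(1+3\eta)a$ for all $a\le\varepsilon$. The variance of $Z(a)$ is at most $4\ell^2\kappa a/n$. Let $a_j=\varepsilon(1+\eta)^{-j}$. By Chebyshev's inequality,
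\[
\Pr\big[Z(a_j)\le(1+\eta)a_j\big]\le\frac{\ell^2\kappa}{\eta^2na_j}.
\]
For any fixed $k$, these bounds sum to $O(1/k)$ over all $j\ge1$ with $a_j\ge k/n$.

Suppose that none of these events occurs and that there are at least $(1+\eta)k$ discoverers. If $\pi<\varepsilon$, then $a_j\le\pi<(1+\eta)a_j$ for some such $j$. This gives $\pi=R(\kappa\pi)\ge Z(a_j)>\pi$, a contradiction. Letting $n$ and then $k$ tend to infinity completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:threshold}.}

By Lemma \ref{lem:eq} and (\ref{eq:yb}), for every $\eta\in(0,1-\rho)$,
\begin{equation}\label{eq:count}
\#\{i:Q_i\ge\rho+\eta\}\le Y/b(\rho+\eta).
\end{equation}

(i) Choose $t\in(\kappa g,t^*)$ and $\eta>0$ with $W(t)>\rho+3\eta$. Suppose $Y$ is bounded along a subsequence. By Lemma \ref{lem:diff}(a,b), $\Pr(\kappa\pi>t)\to0$. So $Q_i\ge u_i\ge U_i(y,t)-o(1)$, uniformly in $i$. The number of voters with $w_i(t)\ge\rho+3\eta$ diverges. By (\ref{eq:local}), only boundedly many voters have $U_i(y,t)<w_i(t)-\eta$. This contradicts (\ref{eq:count}), so $Y\to\infty$.

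Suppose that $g=0$ and that $Y/n\to0$ along a subsequence. Then $\E\pi\to0$ by Lemma \ref{lem:diff}(a,b), so the average of $Q_i$ tends to one. This again contradicts (\ref{eq:count}). Hence Lemma \ref{lem:diff}(c) applies whether or not $g>0$. Together with (b), it gives the claims about $\pi$.

Finally, suppose (\ref{eq:bloc}) holds along a subsequence. Raising $y_o$ by one would raise $\E\pi$ by at least $\varepsilon^3(1-e^{-1})$. By (\ref{eq:local}) and (\ref{eq:slope}), it would change $m_n$ by $o(1)$. This contradicts Lemma \ref{lem:diff}(c), so mass ignorance is avoided.

(ii) Choose $t\in(t^*,\kappa g)$. There are $k$ and $\eta>0$ such that, for large $n$, all but $k$ voters have $w_i(t)\le\rho-\eta$. Suppose $Y\to\infty$ along a subsequence. The number $Q_i$ is the probability that $i$ is uninformed when $y_i$ is replaced by zero. Under that profile, $\Pr(\kappa\pi<t)\to0$ by Lemma \ref{lem:diff}(b,c). The convergence is uniform in $i$, since the lemma holds for any sequence of profiles. So $Q_i\le w_i(t)+o(1)<\rho$ for all but $k$ voters. At most $k$ voters search, which contradicts $Y\to\infty$.

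Thus $Y$ is bounded, and $\Pr(\pi=0)=e^{-Y}$ is bounded away from zero. By Lemma \ref{lem:diff}(a,b), $\min\{\pi,|\pi-g|\}\to0$ in probability. By (\ref{eq:count}), $\liminf\E\pi\ge1-\rho$, so $\Pr(\pi\ge g/2)$ is bounded away from zero.

Components smaller than $\varepsilon n$ contribute at most $\varepsilon Y$ to $\E\pi$. For small $\varepsilon$, a larger component therefore exists with probability bounded away from zero. Independently, nobody makes a discovery with probability $e^{-Y}$. So mass ignorance is not avoided. \qed

\subsection*{Proof of Proposition \ref{prop:hump}.}

(i) Drop the index $n$, and let primes refer to the equilibrium under $\kappa'$. Set $t=\kappa m$ and $t'=\kappa'm'$. By the previous proof, Lemma \ref{lem:diff}(c) applies to both sequences. Hence $\E\pi=m+o(1)$ and $\E\pi'=m'+o(1)$, and $t,t'\ge t_0$ for some $t_0>0$ and all large $n$.

Let $U_i=U_i(y,t)$ and $U_i'=U_i(y',t')$. Their averages are $1-m$ and $1-m'$. By the threshold construction, $u_i=U_i+o(1)$ and $u_i'=U_i'+o(1)$, uniformly in $i$. By Lemma \ref{lem:eq}, both $y_i$ and $u_i$ are weakly increasing functions of $Q_i$. Therefore
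\begin{equation}\label{eq:mono}
\Delta:=\frac1n\sum_i(y_i-y_i')(U_i-U_i')\ge-o(1).
\end{equation}

We first show that $t\le t'+o(1)$. The function $H(y,s)=n^{-1}\E\sum_Ce^{-y(C)-s|C|}$ is convex in $y$. Its derivative in $y_i$ is $-U_i(y,s)/n$, and its derivative in $s$ is $r(s)-1$. By convexity,
\[
\Delta\le[H(y',t)-H(y,t)]+[H(y,t')-H(y',t')]=\int_{t'}^{t}[r'(s)-r(s)]\,ds,
\]
where $r'$ denotes the function $r$ under the profile $y'$. If $t>t'$, then (\ref{eq:slope}) gives $r(s)\ge s/\kappa$ and $r'(s)\le s/\kappa'$ on $[t',t]$. The integral is then at most $-(1/\kappa-1/\kappa')\,t_0\,(t-t')$. By (\ref{eq:mono}), $t\le t'+o(1)$.

Next, let $z_i=y_i+t$, $z_i'=y_i'+t'$ and $d_C=e^{-z'(C)}-e^{-z(C)}$. By the mean value theorem, $[z(C)-z'(C)]\,d_C\ge e^{t_0|C|}d_C^2$. Summing over circles,
\[
\frac1n\E\sum_Ce^{t_0|C|}d_C^2\le\frac1n\sum_i(z_i-z_i')(U_i'-U_i)=(t-t')(m-m')-\Delta.
\]
We also have $m-m'=n^{-1}\E\sum_C|C|d_C$ and $n^{-1}\sum_C|C|^2e^{-t_0|C|}\le1/(et_0)$. The Cauchy--Schwarz inequality and (\ref{eq:mono}) give
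\[
et_0\,(m-m')^2\le(t-t')(m-m')+o(1).
\]
Since $t\le t'+o(1)$, it follows that $m\le m'+o(1)$.

Suppose $t'\ge t^*+\eta$ along a subsequence, for some $\eta>0$. Then $u_i'\le w_i(t^*+\eta)+o(1)<\rho$ for all but boundedly many voters. By Lemma \ref{lem:eq}, a voter who searches for an easy fact has $u_i'\ge\rho$. So $Y'$ is bounded, contradicting Proposition \ref{prop:threshold}(i). Hence $\limsup m\le\limsup m'\le t^*/\kappa'$. Letting $\kappa'\uparrow\kappa^*$ gives $\limsup m\le m^*$. The limit of $g$ was obtained after (\ref{eq:slope}).

(ii) Let $t=\kappa g$ and $\alpha_n=\Pr(\pi\ge g/2)$. By the Glivenko--Cantelli theorem, the fraction of loners with $\tau_i>\kappa\pi$ differs from $e^{-\kappa\pi}$ by a term that vanishes in probability. The expected number of discoverers is bounded. So the average of $u_i$ over loners is $1-\alpha_n(1-e^{-t})+o(1)$. By (\ref{eq:count}), this average is at most $\rho+o(1)$.

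Conversely, some voter $i$ searches, since otherwise every $Q_i$ would equal one. She has $u_i\ge\rho$. She is informed if $\pi\ge g-\varepsilon$ and $\tau_i\le\kappa(g-\varepsilon)$. Given all other variables, both events are decreasing in $\tau_i$, and hence nonnegatively correlated. So for small $\varepsilon>0$,
\[
1-\rho\ge[\alpha_n-o(1)]\big(1-e^{-\kappa(g-\varepsilon)}\big).
\]
Together, the two bounds give $\alpha_n\to\alpha(\kappa)$.

As $\kappa$ rises from $\kappa^*$ to infinity, $t$ rises continuously from $\log(1/\rho)$ to infinity. This gives the claims about $\alpha$. The mean equals $(1-\rho)[1-G(t)]/(1-e^{-t})$, which has the stated limits. Furthermore,
\[
\frac{1-G(t)}{1-e^{-t}}=\lim_{n\to\infty}\sum_{j\ge0}e^{-jt}\,\frac1n\sum_i\Pr(|C_i|>j).
\]
This is weakly decreasing in $t$. The term $j=1$ makes it strictly decreasing unless $n^{-1}\sum_i\Pr(|C_i|>1)\to0$, in which case $G(t)\equiv e^{-t}$. \qed

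\subsection*{Proof of Corollary \ref{cor:vote}.}

The decision is correct whenever $\pi>1/2$. Since $g$ is weakly increasing and tends to $m^*$ at $\kappa^*$, there is $\kappa_0<\kappa^*$ with $g(\kappa)>1/2$ for all $\kappa>\kappa_0$. Proposition \ref{prop:threshold}(i) gives the first claim.

Choose $\varepsilon>0$ with $\Pr(\lambda_i\le p)>1/2+\varepsilon$. Outside an event of vanishing probability, For wins whenever $\pi<\varepsilon$. This decision is wrong when $\theta=0$, and $\theta$ is independent of $\pi$. Propositions \ref{prop:threshold}(ii) and \ref{prop:hump}(ii) give the remaining claims. \qed

\end{document}
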